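# One Inequality per Product: The Size of Discretization-Based MIP Relaxations for Dense Non-Convex MIQCQPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly discretized normalized multiparametric disaggregation technique (D-NMDT) of Beach, Burlacu, Bärmann, Hager and Hildebrand relaxes all products of $n$ variables with maximum error $2^{-2L-2}$. The products share $nL$ binary variables, but each has its own $8L+4$ inequalities. We show that the inequalities can be shared as well. For every $\delta>0$, the same relaxation, with the same binary variables, has a formulation with $O_\delta(n^2+n^{1+\delta}L)$ inequalities. This size has optimal order for $L\le n^{1-\delta}$ and is always within a factor $O_\delta(n^\delta)$ of optimal. For fixed $L$, we reduce the count to $5+o(1)$ inequalities per product. If only the error is prescribed, we determine the optimal constant: for every fixed positive error, $1+o(1)$ inequalities per product are necessary and sufficient. Finally, we prove that size $\Omega(n^2L)$ is unavoidable if the products are modelled one at a time, or if each is modelled ideally.

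## 1 Introduction

We consider mixed-integer programming (MIP) relaxations of non-convex mixed-integer quadratically constrained quadratic programs (MIQCQPs). Such a relaxation replaces each product $x_ix_j$ by a variable $z_{ij}$ and keeps $z_{ij}$ close to $x_ix_j$ by means of linear inequalities and binary variables.

Beach et al. [4, Table 1] compare five relaxations on *completely dense* instances, in which all products occur. The best of them need only $L$ binary variables per original variable for an error of $2^{-2L-2}$, because the digits of $x_i$ serve every product that contains $x_i$. Yet all five have order $n^2L$ constraints. This raises the question studied here: *must every product pay for every digit?*

To our knowledge, every earlier formulation that models all products has this cost. This includes NMDT [9], its reformulation in [1], the separable relaxations of [3], and the binary expansions used in integer quadratic programming [5]. Smaller linearizations are known in other settings. Glover [13] aggregates the products of one given quadratic form, and the compact linearizations of [16, 18] exploit linear side constraints on binary variables.

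The closest precedents for sharing come from complexity theory, where many instances of a task can cost much less than the sum of their costs [21]. The task inside D-NMDT is a special product of an $n\times L$ and an $L\times n$ matrix. Such products take $n^2+o(n^2)$ multiplications for fixed $L$ [7], and $n^{2+o(1)}$ multiplications for $L\le n^{\alpha}$, with $\alpha=0.17$ in [10] and $\alpha=0.465$ in the recent preprint [20]. In a MIP, each of these multiplications would still have to be linearized. We do not use these results.

**Contribution** We formulate D-NMDT with $O_\delta(n^2)$ inequalities for all $L\le n^{1-\delta}$, without additional binary variables (Theorem 1). We then show that the least number of inequalities for any fixed error is $(1+o(1))n^2/2$ (Theorem 2). This is asymptotically the number needed merely to keep the $z_{ij}$ bounded, and a quarter of the number in the plain McCormick relaxation. Two lower bounds identify properties that any such saving must give up (Theorems 3 and 4). Our constants and coefficients are very large, and we claim no computational advantage.

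**Outline** Section 2 fixes the model, and Section 3 provides the building blocks. Section 4 assembles them into two relaxations, which Section 5 analyzes. The appendices contain the proof of one lemma and a variant with few nonzero coefficients.

## 2 MIP Formulations

We write $[\![i,j]\!]=\{i,\dots,j\}$ and $[\![j]\!]=[\![1,j]\!]$. Logarithms have base 2, and $0\in\mathbb N$. After scaling the variables, the set to be relaxed is
$$U_n=\{(x,Z): x\in[0,1]^n,\ z_{ij}=x_ix_j\text{ for } i\le j\}.$$

**Definition 1.** A *MIP formulation* is a set
$$P^{\rm IP}=\{(x,Z,v,\beta): A(x,Z,v,\beta)\le b,\ \beta\text{ binary}\},$$
where $x,Z,v$ are continuous. It is a *MIP relaxation* of $U_n$ if its projection onto $(x,Z)$ contains $U_n$. Its *maximum error* is the supremum of $|z_{ij}-x_ix_j|$ over $P^{\rm IP}$ and all $i\le j$. Its *size* is the number of rows of $A$ plus the number of binary variables.

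Equations count as two inequalities, and bounds on continuous variables count as inequalities.

D-NMDT of depth $L\ge1$ uses the discretization
$$x_i=\hat x_i+\Delta_i,\qquad \hat x_i=\sum_{t=1}^L2^{-t}\beta_{it},\qquad 0\le\Delta_i\le2^{-L}.\tag{1}$$
Put
$$w^*_{ij}=\hat x_ix_j+\Delta_i\hat x_j=x_ix_j-\Delta_i\Delta_j .\tag{2}$$
For binary $\beta$, and for every value of the parameter $\lambda$ in [4], the remaining constraints of D-NMDT amount to
$$(\Delta_i,\Delta_j,z_{ij}-w^*_{ij})\in\mathcal M(\Delta_i,\Delta_j)\qquad(i\le j).\tag{3}$$
Here $\mathcal M$ is the McCormick envelope [19], with four inequalities for $i<j$ and three for $i=j$.

Let $\mathcal D_{n,L}$ be the set of all $(x,Z,\beta)$ with binary $\beta$ that satisfy (1)–(3). Its maximum error is $2^{-2L-2}$. A *formulation of $\mathcal D_{n,L}$* is a MIP formulation that projects onto this set and has no other binary variables. The factor $L$ in the constraint count of [4] comes from producing the numbers $w^*_{ij}$. We formalize this task as follows.

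**Definition 2.** Let $F$ be a map on a bounded set of inputs. A system of linear inequalities in the inputs and in continuous auxiliary variables *computes* $F$ if it is solvable for every input in that set, and a fixed affine function of its variables equals the value of $F$ in every such solution.

Affine maps cost no inequalities. Systems can be composed by substituting outputs for inputs, and their inequality counts then add. Below, $C$ denotes a sufficiently large big-M constant. It exists because the inputs are bounded.

## 3 Core Formulations

### 3.1 Binary Factors

The product of a 0/1 input and a bounded real input is computed by its four McCormick inequalities. Hence a Boolean circuit with $s$ AND and NOT gates is computed by at most $4s$ inequalities. No new binary variables are needed for this.

The *indicator vector* of $t\in[\![M]\!]$ is the $t$-th unit vector of $\mathbb R^M$. The indicator vector of a pattern of $\ell$ bits, with $M=2^\ell$, takes at most $4\cdot2^\ell$ inequalities: for each bit $\beta$ in turn, split each current entry $u$ into $u\beta$ and $u-u\beta$.

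### 3.2 Selecting a Linear Map

Let $\Lambda$ be the real vector space with basis $e_S$, $S\subseteq[\![M]\!]$, and put $\sigma(t,S)=(-1)^{|\{s\in S:s<t\}|}$. We use the standard multiplication and contraction operators of the exterior algebra:
$$E_te_S=\begin{cases}\sigma(t,S)e_{S\cup\{t\}}&t\notin S,\\0&t\in S,\end{cases}\qquad \partial_te_S=\begin{cases}\sigma(t,S)e_{S\setminus\{t\}}&t\in S,\\0&t\notin S.\end{cases}$$
The operator $\partial_sE_t+E_t\partial_s$ is the identity for $s=t$. It is zero for $s\ne t$, since its two terms either vanish on $e_S$ or have opposite signs. For $w\in\mathbb R^M$ and $\partial_w=\sum_sw_s\partial_s$, this gives
$$w_t\,v=\partial_wE_tv+E_t\partial_wv\qquad(v\in\Lambda).\tag{4}$$
On the right, the numbers $w_s$ occur only in the fixed map $\partial_w$, which costs nothing. The choice of $t$ occurs only in $E_t$, which is cheap.

**Lemma 1.** *Given the indicator vector $\lambda$ of $t$ and a bounded $v\in\Lambda$, the vector $E_tv$ is computed by $4\cdot2^M$ inequalities.*

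*Proof.* Let $\lambda(S)=\sum_{s\in S}\lambda_s$, and let $\mathbf 1$ be the all-ones vector. Introduce $g\in\Lambda$ and impose, for all $S$,
$$|g_S|\le C\lambda(S),\qquad |(v-\partial_{\mathbf 1}g)_S|\le C\lambda(S).$$
The vector $g=E_tv$ is feasible. Indeed, $v-\partial_{\mathbf 1}g=E_t\partial_{\mathbf 1}v$ by (4), and the image of $E_t$ is supported on sets containing $t$.

Let $g'$ be the difference of two solutions, and let $t\notin S$. Then $g'_S=0$. The same holds for $S\cup\{s\}$ with $s\neq t$, so
$$0=(\partial_{\mathbf 1}g')_S=\sum_{s\notin S}\pm g'_{S\cup\{s\}}=\pm g'_{S\cup\{t\}}.$$
Thus $g'=0$. ∎

**Lemma 2.** *Fix matrices $T^1,\dots,T^M\in\mathbb R^{b\times a}$. Given the indicator vector of $t$ and bounded vectors $y^1,\dots,y^N\in\mathbb R^a$, the vectors $T^ty^1,\dots,T^ty^N$ are computed by at most $4(a+b)(N+2^M)$ inequalities.*

*Proof.* Split the vectors into batches of $2^M$, padding with zeros, and index each batch by the subsets of $[\![M]\!]$. The $j$-th coordinates of a batch form a vector $v_j\in\Lambda$. With $w^{ij}=(T^s_{ij})_{s\in[\![M]\!]}$, identity (4) gives
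$$\sum_{j=1}^aT^t_{ij}v_j=\sum_{j=1}^a\partial_{w^{ij}}(E_tv_j)+E_t\Big(\sum_{j=1}^a\partial_{w^{ij}}v_j\Big)\qquad(i\in[\![b]\!]).$$
Each batch therefore needs $a+b$ applications of Lemma 1. ∎

*Remark 1.* Take $a=b=1$ and $M=2^L$. Then D-NMDT for an arbitrary set of $r$ products has a formulation with $20r+O(n2^{2^L})$ inequalities. The next two subsections serve to improve the constant and the dependence on $L$, respectively.

### 3.3 A Sparse Decomposition of Outer Products

Identity (4) also writes outer products as an element of one fixed subspace plus a sparse matrix, in the spirit of matrix non-rigidity [22]. We use Baranyai's theorem [2]: if $D$ divides $M$, the $D$-subsets of $[\![M]\!]$ can be split into classes, each of which is a partition of $[\![M]\!]$.

**Lemma 3.** *Let $X\subset\mathbb R^k$ be finite and nonempty, and let $G\ge2$ be an integer. There are a set $\mathcal S$ of some size $m$, partitioned into classes of size $G$, and a linear map $\Phi:\mathbb R^{m'}\to\mathbb R^{k\times\mathcal S}$ with $m'\le Gm$, with the following property. For each $a\in X$ there are a linear map $g_a$ and a set $\tau(a)\subset\mathcal S$, containing one element of each class, such that for all $y\in\mathbb R^{\mathcal S}$ the columns of*
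$$ay^\top-\Phi(g_ay)$$
*outside $\tau(a)$ are zero.*

*Proof.* List $X$ as $a^1,\dots,a^M$, with repetitions so that $M=GD$ for an integer $D$. Let $\mathcal S$ consist of the $D$-subsets of $[\![M]\!]$, with Baranyai's classes. For $a\in X$, fix $t$ with $a=a^t$ and put $\tau(a)=\{S\in\mathcal S:t\in S\}$ and $g_ay=E_ty$. This vector is supported on the $(D+1)$-subsets, whose number is $m'=m(M-D)/(D+1)\le Gm$.

Let row $i$ of $\Phi(g)$ be $\partial_{w^i}g$, where $w^i_s=a^s_i$. By (4), row $i$ of the difference is $E_t\partial_{w^i}y$, which is supported on $\tau(a)$. ∎

### 3.4 Shortening the Integer Factors

The last building block trades an outer product with long integer factors for a comparable number of products with short ones. It is proved in Appendix A.

**Lemma 4.** *For every $\delta>0$ there is $c\ge2$ such that the following holds. For every $\ell\ge2$ there are positive integers $k,m,R$ with $km\le c\ell^{1+\delta}$ and $R\le ckm$, and an identity*
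$$ay^\top=\sum_{g=1}^R\varphi_g(a)\,v_g(y)\,A_g\qquad\big(a\in[\![0,2^\ell-1]\!]^k,\ y\in\mathbb R^m\big).\tag{5}$$
*The $A_g$ are fixed rational matrices, and the $v_g$ are fixed rational linear forms. The $\varphi_g(a)$ are nonnegative integers with at most $c\log^2\ell$ bits. One Boolean circuit with at most $c\ell^{1+\delta}$ gates computes all their bits from the bits of $a$.*

## 4 MIP Relaxations for Completely Dense MIQCQPs

### 4.1 Batched D-NMDT

We shorten the digit strings three times and then apply Lemma 2.

**Proposition 1.** *Let $\delta>0$. Given the digits of $\hat x$ and a bounded $y\in\mathbb R^n$, the matrix $\hat xy^\top$ is computed by $O_\delta(n^2+n^{1+\delta}L)$ inequalities.*

*Proof.* Call $\ell$ *$(K,n_0)$-good* if, for all $p,q\ge n_0$, the $pq$ products of $p$ integers, each given by $\ell$ bits, with $q$ bounded reals are computed by at most $Kpq$ inequalities. By scaling, the bound on the reals does not matter.

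Section 3.1 and Lemma 2 use at most $4\cdot2^\ell+8(q+2^{2^\ell})$ inequalities per integer. So every $\ell$ is $(20,2^{2^\ell})$-good.

Let $\ell\ge2$ and $\ell'=\lfloor c\log^2\ell\rfloor$. We claim that
$$\ell'\text{ is }(K,n_0)\text{-good}\ \Longrightarrow\ \ell\text{ is }(4cK+4,\ c\ell^{1+\delta}n_0)\text{-good}.$$
Let $p,q\ge c\ell^{1+\delta}n_0$. Split the integers into $p'=\lceil p/k\rceil$ blocks and the reals into $q'=\lceil q/m\rceil$ blocks, padding with zeros. Then $p',q'\ge n_0$, $kp'\le2p$ and $mq'\le2q$.

Running the circuit of Lemma 4 on every integer block costs at most $4c\ell^{1+\delta}p'\le4pq$ inequalities. For each $g$, we then multiply the $p'$ values of $\varphi_g$ with the $q'$ values of $v_g$. This costs at most $RKp'q'\le4cKpq$ in total. By (5), the desired products are linear in the results, which proves the claim.

Three applications lead to $\ell'''=O_\delta((\log\log\log\ell)^2)$ for large $\ell$, so that $2^{2^{\ell'''}}=\ell^{o(1)}$. Hence there are $K$ and $c'$, depending only on $\delta$, such that every $\ell\ge2$ is $(K,c'\ell^{1+2\delta})$-good.

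For large $n$, put $\ell=\lfloor(n/c')^{1/(1+2\delta)}\rfloor$ and cut the $L$ digits into $\lceil L/\ell\rceil$ segments of at most $\ell$ digits. The total cost is at most
$$\lceil L/\ell\rceil Kn^2=O_\delta(n^2+n^{1+2\delta}L).$$
For bounded $n$, use $4L$ inequalities per product. Finally, replace $\delta$ by $\delta/2$. ∎

**Definition 3 (Batched D-NMDT).** *Batched D-NMDT* consists of (1), the systems of Proposition 1 for $\hat xx^\top$ and $\hat x\Delta^\top$, and (3), with each $w^*_{ij}$ expressed through the outputs of these systems.

### 4.2 The Tile System

Our second construction aims at the leading constant. Let $W=(w_{ij})_{i\le j}$ be variables that are to stay close to $W^*=(w^*_{ij})$. After subtracting a part that is cheap to compute, $W^*$ becomes sparse. A group of entries that should vanish is then held near zero by one lower bound per entry and a single upper bound on their sum. The few other entries are recovered from power sums, as erasures are in a Reed–Solomon code.

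Fix an integer $G\ge2$ and put $k=G^2$. Apply Lemma 3 to $X=\{0,2^{-L},\dots,1-2^{-L}\}^k$. Split the variables into consecutive blocks of size $B=km$, each indexed by $\mathcal S\times[\![k]\!]$. At most $2Bn$ pairs $i\le j$ lie within one block or meet an incomplete last block. We call these pairs *exceptional*.

Consider two complete blocks $I<J$. For $S,T\in\mathcal S$, let $\hat x_S,\Delta_S\in\mathbb R^k$ be the corresponding parts of $\hat x,\Delta$ in block $I$. Let $y_T,\hat y_T\in\mathbb R^k$ be the parts of $x,\hat x$ in block $J$. The part of $W^*$ belonging to $(I,J)$ consists of the $k\times k$ *cells*
$$W^*_{S,T}=\hat x_Sy_T^\top+\Delta_S\hat y_T^\top .$$
For each $(S,j)$, apply Lemma 3 to $\hat x_S$ and $(y_{T,j})_{T\in\mathcal S}$. For each $(T,i)$, apply it to $\hat y_T$ and $(\Delta_{S,i})_{S\in\mathcal S}$. Collecting the results for this block pair, we obtain
$$W^*=\Psi_1g_1+\Psi_2g_2+H_1+H_2\tag{6}$$
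with the following properties.

- The linear maps $\Psi_1,\Psi_2$ are fixed. Each of $g_1,g_2$ has at most $km\cdot Gm=B^2/G$ coordinates.
- $(g_1,H_1)$ is a linear function of $(y_T)_T$ that depends only on the digits of block $I$. Likewise, $(g_2,H_2)$ is a linear function of $(\Delta_S)_S$ that depends only on the digits of block $J$.
- The cell $(S,T)$ of $H_1+H_2$ vanishes whenever
$$\mu_{S,T}:=\mathbb 1[T\in\tau(\hat x_S)]+\mathbb 1[S\in\tau(\hat y_T)]=0 .$$

A *tile* is the set of $G^2$ cells $(S,T)$ with $S$ in one class and $T$ in one class. At most $2G$ cells of a tile have $\mu_{S,T}>0$. Number the cells of each tile by $u\in[\![G^2]\!]$. For a $B\times B$ matrix $H$, let $\operatorname{mom}(H)$ be the vector of all sums
$$\sum_{u=1}^{G^2}u^e\,(H_u)_{ij},$$
one for each tile, each $i,j\in[\![k]\!]$ and each $e\in[\![0,2G-1]\!]$. It has $2B^2/G$ coordinates.

**Definition 4 (Tile system).** The *tile system* with parameters $G$, $L$ and $\eta\ge0$ consists of (1) and the following constraints.

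1. For each exceptional pair, compute $w^*_{ij}$ with $8L$ inequalities and impose $|w_{ij}-w^*_{ij}|\le\eta$.
2. For each complete block, compute the indicator vector of its $BL$ digits. Every $\mu_{S,T}$ is linear in these vectors.
3. For each complete block $I$, compute $(g_1,\operatorname{mom}(H_1))$ for all $J>I$ by one application of Lemma 2. For each complete block $J$, do the same for $(g_2,\operatorname{mom}(H_2))$ and all $I<J$.
4. For each pair $I<J$ of complete blocks, let $H$ denote the affine expression $W-\Psi_1g_1-\Psi_2g_2$, and impose
$$(H_{S,T})_{ij}\ge-\eta-C\mu_{S,T}\qquad\text{for all }S,T,i,j,\tag{7}$$
$$\sum_{i,j}(H_{S,T})_{ij}\le k^2(\eta+C\mu_{S,T})\qquad\text{for all }S,T,\tag{8}$$
$$\|\operatorname{mom}(H)-\operatorname{mom}(H_1)-\operatorname{mom}(H_2)\|_\infty\le G^{4G}\eta.\tag{9}$$

## 5 Theoretical Analysis

We now determine the error and size of these formulations and prove lower bounds. Table 1 collects the results.

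| MIP relaxation | Binary variables | Inequalities per product |
|---|---|---|
| NMDT of depth $2L$ [9] | $2nL$ | $8L+O(1)$ |
| D-NMDT [4] | $nL$ | $8L+O(1)$ |
| Batched D-NMDT | $nL$ | $O_\delta(1+L/n^{1-\delta})$ |
| D-NMDT via the tile system | $nL$ | $5+o(1)$ |
| Tile system alone | $n(L+O_\gamma(1))$ | $1+\gamma+o(1)$ |
| Any MIP relaxation | $\ge nL$ | $\ge1$ |

**Table 1.** Relaxations of $U_n$ with maximum error at most $2^{-2L-2}$. The numbers $\gamma,\delta>0$ are arbitrary, and $o(1)$ refers to $n\to\infty$ with $L$ fixed.

### 5.1 Maximum Error

Batched D-NMDT is a formulation of $\mathcal D_{n,L}$ by construction, so it has the same error as D-NMDT. For the tile system, it is essential that the following constant does not depend on $L$.

**Proposition 2.** *There is $K_G\ge1$, depending only on $G$, such that the following holds whenever $(x,\beta)$ satisfies (1) with binary $\beta$.*

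(a) *Every $W$ with $\|W-W^*\|_\infty\le\eta$ extends to a solution of the tile system.*

(b) *Every solution satisfies $\|W-W^*\|_\infty\le K_G\eta$.*

*Proof.* Both statements are clear for exceptional pairs. Parts 2 and 3 of Definition 4 do not involve $W$, are solvable, and yield the correct values. Fix a block pair and put $Y=W-W^*$. By (6), we have $H=H_1+H_2+Y$.

(a) If $C$ bounds the absolute values of the entries of $H_1+H_2$, then (7) and (8) hold. Condition (9) holds because $\sum_{u\le G^2}u^e\le G^{4G}$ for $e\le2G-1$.

(b) On a cell with $\mu_{S,T}=0$ we have $H=Y$. By (7) and (8), its entries lie in $[-\eta,(2k^2-1)\eta]$.

Now fix a tile and $i,j$, and let $\mathcal A$ be the set of its cells with $\mu>0$. By (9) and the bound just proved,
$$\Big|\sum_{u\in\mathcal A}u^e(Y_u)_{ij}\Big|\le2k^2G^{4G}\eta\qquad(e\in[\![0,2G-1]\!]).$$
Since $|\mathcal A|\le2G$, the Vandermonde matrix $(u^e)_{e,\,u\in\mathcal A}$ has a left inverse. Taking the largest norm of these left inverses over the finitely many possible $\mathcal A\subseteq[\![G^2]\!]$ bounds the remaining entries by a multiple of $\eta$ that depends only on $G$. ∎

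### 5.2 Number of Constraints

We begin with the elementary lower bounds. The second is an instance of the midpoint argument of [17].

**Proposition 3.** *A MIP relaxation of $U_n$ with finite maximum error has at least $n(n+1)/2$ inequalities. If its maximum error is at most $2^{-2L-2}$, it has at least $nL$ binary variables.*

*Proof.* If the columns of $A$ belonging to $Z$ were linearly dependent, a feasible $Z$ could be moved along a line with all other variables fixed. The error would then be infinite.

Suppose two points of $U_n$, with first components $x$ and $x'$, extend to feasible points with the same $\beta$. The midpoint of these extensions is feasible and has error $(x_i-x_i')^2/4$ in $z_{ii}$. Hence $|x_i-x_i'|\le2^{-L}$ for all $i$. The points served by one $\beta$ thus lie in a cube of volume $2^{-nL}$, and these cubes cover $[0,1]^n$. ∎

**Theorem 1.** *For every $\delta>0$ and all $n,L$, the set $\mathcal D_{n,L}$ has a formulation of size $O_\delta(n^2+n^{1+\delta}L)$. Every MIP relaxation of $U_n$ with maximum error at most $2^{-2L-2}$ has size at least $n^2/2+nL$. In particular, the optimal size is $\Theta_\delta(n^2)$ for $L\le n^{1-\delta}$.*

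*Proof.* Batched D-NMDT uses Proposition 1 twice, together with $O(n^2)$ further inequalities and $nL$ binary variables. The lower bound is Proposition 3. ∎

The rows of this formulation can be dense. Appendix B shows that the number of nonzero coefficients can also be reduced, to $O_\delta(n^2L^\delta+n^{1+\delta}L)$.

**Theorem 2.** *Fix $L\ge1$ and let $n\to\infty$.*

(i) *The set $\mathcal D_{n,L}$ has a formulation with at most $(5+o(1))n^2/2$ inequalities.*

(ii) *For every $\gamma>0$, there is a MIP relaxation of $U_n$ with maximum error at most $2^{-2L-2}$, with $n(L+O_\gamma(1))$ binary variables and at most $(1+\gamma)n^2/2+O_{\gamma,L}(n)$ inequalities.*

*Consequently, for every fixed $\varepsilon>0$, the least number of inequalities in a MIP relaxation of $U_n$ with maximum error at most $\varepsilon$ is $(1+o(1))n^2/2$.*

*Proof.* We first count the inequalities of the tile system. The constraints (1) and parts 1 and 2 contribute $O_{G,L}(n)$.

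In part 3, Lemma 2 is used with $a=B\le B^2/G$, $b\le3B^2/G$ and $M=2^{BL}$. The two families of applications together cost at most $32B^2/G$ per block pair, plus $O_{G,L}(1)$ per block.

Part 4 costs $B^2+m^2+4B^2/G\le(1+5/G)B^2$ per block pair. There are at most $n^2/(2B^2)$ block pairs, so the total is at most
$$\Big(1+\frac{37}G\Big)\frac{n^2}2+O_{G,L}(n).\tag{10}$$

(i) Take $\eta=0$. By Proposition 2, the tile system computes $W^*$. Adding (3), with $w_{ij}$ in place of $w^*_{ij}$, costs at most four inequalities per product. Since $G$ is arbitrary in (10), the claim follows.

(ii) Take an integer $G\ge\max\{2,37/\gamma\}$. Use the tile system with $W=Z$, depth
$$L'=L+1+\lceil\tfrac12\log(K_G+1)\rceil,$$
and $\eta=4^{-L'}$. By (2), we have $0\le x_ix_j-w^*_{ij}\le\eta$. Proposition 2(a) shows that we obtain a relaxation. By Proposition 2(b), its maximum error is at most $(K_G+1)\eta\le2^{-2L-2}$.

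The final statement follows from (ii) and Proposition 3. ∎

Setting $\Delta=0$ and $\eta=0$ and rescaling gives the corresponding result for integer programs. The lower bound follows as in Proposition 3.

**Corollary 1.** *For fixed $L$, the least number of inequalities in an exact MIP formulation of $z_{ij}=x_ix_j$ $(i\le j)$ over $x\in[\![0,2^L-1]\!]^n$ is $(1+o(1))n^2/2$.*

### 5.3 Term-Wise Formulations

Next, we show that a better formulation of the single equation $z=xy$ could not have achieved these bounds.

**Definition 5.** A MIP relaxation of $U_n$ is *term-wise* if its variables split into groups $u_i\ni x_i$, $i\in[\![n]\!]$, and $u_{ij}\ni z_{ij}$, $i<j$, such that:

- every inequality involving $u_{ij}$ involves only $u_i$, $u_j$ and $u_{ij}$;
- there are maps $x_i\mapsto u_i(x_i)$ such that every point of $U_n$ has a feasible extension with $u_i=u_i(x_i)$ for all $i$.

All five relaxations in [4, Table 1] are term-wise. The groups $u_i$ may be arbitrarily large.

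**Theorem 3.** *A term-wise MIP relaxation of $U_n$ with maximum error $\varepsilon\le2^{-2L-2}$ has size at least $\binom n2(L-3)/2$.*

*Proof.* Fix $i<j$. Suppose $u_{ij}$ occurs in $s$ inequalities and contains $q$ binary variables. Let $\phi(x,y)$ be the least value of $z_{ij}$ that these inequalities and the integrality conditions allow when $u_i=u_i(x)$ and $u_j=u_j(y)$. Any allowed $u_{ij}$ can be substituted into a feasible extension as in Definition 5. Hence $|\phi(x,y)-xy|\le\varepsilon$.

After fixing the $q$ binary variables, we have a linear program in which $x$ and $y$ enter only the right-hand side, and do so additively. Its dual polyhedron in $\mathbb R^s_{\ge0}$ is fixed. It has at most $2^s$ vertices, since a vertex is determined by its support. By duality, $\phi$ agrees at each point with one of at most $2^{s+q}$ functions of the form $f(x)+g(y)$.

Take an $N\times N$ grid in $[0,1]^2$ with $N=2^{L-1}$ and spacing $2^{1-L}$. Colour each grid point by such a function. If the four corners of an axis-parallel rectangle had the same colour, their alternating sum would give $|(x-x')(y-y')|\le4\varepsilon\le2^{-2L}$. The spacing excludes this.

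By the Kővári–Sós–Turán bound [15], a subset of the grid without such a rectangle has at most $N^{3/2}+N\le2N^{3/2}$ points. Thus $2^{s+q}\ge\sqrt N/2$, that is, $s+q\ge(L-3)/2$. Different pairs contribute different inequalities and binary variables. ∎

### 5.4 Formulation Strength: LP Relaxations

Adding the McCormick inequalities over $[0,1]^2$ to batched D-NMDT does not change the order of its size. The LP relaxation then projects onto the convex hull of $z_{ij}=x_ix_j$ for each $i<j$. So each bilinear term is modelled sharply, as it is in [4].

Strength in the space of the digits is more expensive. Let $p_{ik}=\sum_{t\le k}2^{-t}\beta_{it}$. By (3), every point of $\mathcal D_{n,L}$ satisfies
$$z_{ij}\le w^*_{ij}+2^{-L}\Delta_j\le(\hat x_i+2^{-L})x_j\le(p_{ik}+2^{-k})x_j,$$
and therefore
$$z_{ij}\le p_{ik}+2^{-k}x_j\qquad(i\le n/2<j,\ k\in[\![L]\!]).\tag{11}$$
These inequalities hold in the LP relaxation of NMDT when $x_i$ is the discretized factor. They also hold in any formulation that is *ideal for each product*, meaning that its LP relaxation gives the convex hull in the space of $x_i,x_j,z_{ij}$ and the digits of $x_i,x_j$. We bound the size of such formulations by the fooling set method (see [12]).

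**Theorem 4.** *If the LP relaxation of a formulation of $\mathcal D_{n,L}$ implies (11), then it has at least $\lfloor n^2/4\rfloor L$ inequalities, counting the bounds on $\beta$.*

*Proof.* To each index triple $\theta'=(i',j',k')$ of (11), assign the following point of $\mathcal D_{n,L}$ with exact products, and fix a feasible extension of it.

- For $i\le n/2$, put $x_i=1$ if $i<i'$ and $x_i=0$ if $i>i'$.
- Put $x_{i'}=2^{1-k'}$, with $\beta_{i't}=1$ exactly for $t\ge k'$ and $\Delta_{i'}=2^{-L}$.
- Put $x_{j'}=0$, and $x_j=1$ for all other $j>n/2$.

Let $s(\theta,\theta')$ be the slack of inequality $\theta=(i,j,k)$ at this point. It equals $p_{ik}$ if $j=j'$, and $p_{ik}+2^{-k}-x_i$ otherwise. Hence
$$s(\theta,\theta')>0\iff\begin{cases}i<i',\ \text{ or }\ i=i'\text{ and }k\ge k',&\text{if }j=j',\\ i>i',\ \text{ or }\ i=i'\text{ and }k<k'-1,&\text{if }j\ne j'.\end{cases}$$
So $s(\theta,\theta)>0$, while $s(\theta,\theta')\,s(\theta',\theta)=0$ for $\theta\ne\theta'$.

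Each inequality (11) is tight at $x=0$, $Z=0$. By Farkas' lemma, its slack is therefore a nonnegative combination of the slacks of the rows of the LP relaxation. For each $\theta$, choose a row that has positive weight in this combination and positive slack at the point $\theta$. If two triples $\theta\ne\theta'$ chose the same row, both $s(\theta,\theta')$ and $s(\theta',\theta)$ would be positive. Thus the $\lfloor n^2/4\rfloor L$ chosen rows are distinct. ∎

## 6 Conclusion

In a completely dense MIQCQP, the number of constraints per product need not grow with the accuracy. D-NMDT has a formulation of optimal size $\Theta_\delta(n^2)$ up to depth $n^{1-\delta}$. For any fixed error, one inequality per product is asymptotically necessary and sufficient. The factor $L$ is forced when products are modelled separately or ideally.

Two questions remain open. For $L$ close to $n$ or larger, our bounds differ by a factor $n^{o(1)}$. We also do not know whether such savings are compatible with hereditary sharpness.

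## Appendix A. Detailed Derivation of Lemma 4

We store the bits of $a$ in a polynomial $P$ and the entries of $y$ in a polynomial $V$, so that $ay^\top$ appears among the coefficients of $PV$. Then we interpolate $PV$ at small integer points, where the values of $P$ are short.

Several ingredients are borrowed. Reading off lowest-order terms by interpolation goes back to approximate bilinear algorithms [6]. Low-degree multivariate encodings are used in [14], and constant-rate packing of many products in [8]. The random choice in Step 2 follows [11].

**Parameters.** Fix an integer $h\ge3$ with $(h+3)/(h-2)<1+\delta$. Put $b=(100h^2)^{h+2}$ and $\rho=4h^2b$. All implied constants depend only on $\delta$.

Choose a prime $p$ with $\max\{\ell,b\}\le p\le2\max\{\ell,b\}$. Let $\kappa\ge2$ be the least integer with $b^{(h-2)\kappa}\ge p$. Then $\kappa=O(\log\ell)$ and $b^{(h-2)\kappa}=O(\ell)$. Put
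$$d=\rho\kappa,\qquad \nu=(h+1)\kappa,\qquad D=4\rho\nu,\qquad N=\binom{2(D+d)+\kappa+\nu}{\kappa+\nu}.$$
Since $D+d\le4\rho(\kappa+\nu)$, we have
$$N\le\big(\mathrm e(8\rho+1)\big)^{(h+2)\kappa}\le(100h^2b)^{(h+2)\kappa}=b^{(h+3)\kappa}.$$
By the choice of $h$, it follows that
$$N(\log\ell)^{O(1)}=O(\ell^{1+\delta}).\tag{12}$$

**Step 1: Indexing the integers.** Let $\mathcal A_0=\{\alpha\in\mathbb N^\kappa:|\alpha|=d\}$, where $|\alpha|$ is the coordinate sum. Let $F(\alpha)=\{i:\alpha_i\ge2hb\}$. For uniform $\alpha\in\mathcal A_0$ and every $u$,
$$\Pr[\alpha_i=u]\le\Pr[\alpha_i=0]=\frac{\kappa-1}{d+\kappa-1}\le\frac1\rho .$$
So $\Pr[i\notin F(\alpha)]\le1/(2h)$. By Markov's inequality, the set
$$\mathcal A=\{\alpha\in\mathcal A_0:|F(\alpha)|\ge(1-1/h)\kappa\}$$
contains at least half of $\mathcal A_0$. Put $k=|\mathcal A|$, and note that $k\le(\mathrm e(\rho+1))^\kappa\le b^{2\kappa}$. We index the entries of $a$ by $\mathcal A$ and write $a_\alpha=\sum_{t=0}^{\ell-1}2^t\beta_{\alpha t}$.

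**Step 2: Indexing the bits.** A *weight vector* consists of integers $c_0,c_{ij}\in[\![0,p-1]\!]$, for $i\in[\![\kappa]\!]$ and $j\in[\![h]\!]$, together with $c_{i0}=-p$. It *reaches* $(\alpha,t)\in\mathcal A\times[\![0,\ell-1]\!]$ if there are $\gamma_{ij}\in\mathbb N$ with
$$\sum_{j=0}^h\gamma_{ij}\le\alpha_i\ \text{ for all }i,\qquad c_0+\sum_{i=1}^\kappa\sum_{j=0}^hc_{ij}\gamma_{ij}=t.\tag{13}$$

Fix $(\alpha,t)$ and choose a weight vector uniformly at random. Let $\gamma_{ij}$ range over $[\![0,b-1]\!]$ for $i\in F(\alpha)$ and $j\ge1$, with all other entries zero. There are at least $b^{(h-1)\kappa}$ such choices. Their sums $c_0+\sum c_{ij}\gamma_{ij}$ are uniform and pairwise independent modulo $p$, because $p\ge b$ is prime. By Chebyshev's inequality, the probability that none is congruent to $t$ is at most $p\,b^{-(h-1)\kappa}\le b^{-\kappa}$.

If such a sum equals $t+up$, then $0\le u\le\sum\gamma_{ij}$. We can therefore write $u=\sum_i\gamma_{i0}$ with $0\le\gamma_{i0}\le\sum_{j\ge1}\gamma_{ij}$. This gives (13), since $\alpha_i\ge2hb$ on $F(\alpha)$.

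There are $k\ell\le b^{h\kappa}$ pairs $(\alpha,t)$. For $h+1$ independent weight vectors, the probability that some pair is reached by none is at most $b^{h\kappa}b^{-(h+1)\kappa}<1$. Fix $h+1$ vectors that together reach all pairs. Assign each pair to one vector reaching it, and fix a solution $\gamma=\gamma(\alpha,t)$ of (13).

This writes $a$ as a sum of $h+1$ vectors. At the cost of a factor $h+1$ in $R$ and in the circuit size, we may treat each summand separately. From now on there is one weight vector, and sums over $(\alpha,t)$ run over the pairs assigned to it.

**Step 3: The polynomials.** Take $\kappa$ indeterminates $s_i$ and $\nu$ indeterminates $\xi_{ij}$, with $j\in[\![0,h]\!]$. Put $r_{ij}=\xi_{ij}-2^{c_{ij}}s_i$. Then $(s,\xi)$ and $(s,r)$ are two linear coordinate systems. Index the entries of $y$ by the $m=\binom{D+\nu-1}{\nu-1}$ vectors $\sigma\in\mathbb N^\nu$ with $|\sigma|=D$. Define
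$$P=\sum_{(\alpha,t)}\beta_{\alpha t}\prod_{i=1}^\kappa\Big(s_i^{\,\alpha_i-\sum_j\gamma_{ij}}\prod_{j=0}^h\xi_{ij}^{\gamma_{ij}}\Big),\qquad V=\sum_{|\sigma|=D}y_\sigma r^\sigma .$$
The polynomial $P$ is homogeneous of degree $d$. By (13), its restriction to $r=0$ is $2^{-c_0}\sum_\alpha a_\alpha s^\alpha$. Hence, in the coordinates $(s,r)$,
$$\text{the coefficient of }s^\alpha r^\sigma\text{ in }PV\text{ is }2^{-c_0}a_\alpha y_\sigma\qquad(\alpha\in\mathcal A,\ |\sigma|=D).\tag{14}$$

Moreover, $PV$ lies in the space $\mathcal W$ spanned by the monomials $s^\alpha r^\sigma$ with $|\alpha|+|\sigma|=D+d$ and $|\sigma|\ge D$. The number of these with $|\sigma|=D+u$ is
$$N_u=\binom{d-u+\kappa-1}{\kappa-1}\binom{D+u+\nu-1}{\nu-1}.$$
For $0\le u<d$, using $\kappa-1\ge\kappa/2$, we get
$$\frac{N_{u+1}}{N_u}=\frac{d-u}{d-u+\kappa-1}\cdot\frac{D+u+\nu}{D+u+1}\le\frac{2\rho}{2\rho+1}\Big(1+\frac1{4\rho}\Big)=\frac{4\rho+1}{4\rho+2}.$$
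Since $N_0=|\mathcal A_0|m\le2km$, summing the geometric series gives
$$\dim\mathcal W\le(8\rho+4)km .$$
Also $km\le\dim\mathcal W\le N=O(\ell^{1+\delta})$.

**Step 4: Interpolation.** In the coordinates $(s,\xi)$, let
$$\Gamma=\{\omega\in\mathbb N^{\kappa+\nu}:|\omega|\le D+d\}.$$
A polynomial of degree at most $D+d$ is determined by its values on $\Gamma$, because the basis of products of binomial coefficients has a triangular evaluation matrix there. So some $\dim\mathcal W$ points of $\Gamma$ determine the elements of $\mathcal W$.

By (14), $ay^\top$ is a fixed rational linear function of the products $P(\omega)V(\omega)$ at these points. This is (5), with $\varphi_g(a)=P(\omega)$, $v_g(y)=V(\omega)$ and $R=O(km)$. Each $P(\omega)$ is an integer between $0$ and $k\ell(D+d)^d$, so it has $O(\log^2\ell)$ bits.

**Step 5: The circuit.** As in Yates' method, we evaluate a polynomial of degree at most $D+d$ on $\Gamma$ by substituting one variable at a time. An intermediate coefficient is indexed by the coordinates already substituted and the exponents of the remaining variables. This index is a vector in $\mathbb N^{\kappa+\nu}$ with sum at most $2(D+d)$. Each of the $\kappa+\nu$ stages therefore has at most $N$ entries. Each entry is a fixed integer combination of at most $D+d+1$ entries of the previous stage.

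The monomials in the definition of $P$ are distinct, since each determines $\alpha$ and $t$. So the initial entries for $P$ are bits of $a$ or zero. All later entries and all multipliers are nonnegative integers with $O(\log^2\ell)$ bits. Schoolbook arithmetic gives a circuit with $O(N(\log\ell)^{O(1)})$ gates, and (12) completes the proof. ∎

## Appendix B. A Formulation with Few Nonzero Coefficients

**Proposition 4.** *For every $\delta>0$, the set $\mathcal D_{n,L}$ has a formulation with $O_\delta(n^2L^\delta+n^{1+\delta}L)$ nonzero coefficients.*

*Proof.* We use the notation of Appendix A. For one pair of blocks $a,y$ and one weight vector, introduce variables for the $(s,r)$-coefficients of an unknown $f\in\mathcal W$.

Pass to $(s,\xi)$-coefficients by substituting one $r_{ij}$ at a time. In each substitution, a monomial expands into at most $D+d+1$ monomials. Then evaluate on $\Gamma$ as in Step 5. Introduce a variable and a defining equation for every intermediate entry. Treat $V$ in the same way.

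Compute the bits of each $P(\omega)$ by the circuit, multiply them with $V(\omega)$ as in Section 3.1, and impose $f(\omega)=P(\omega)V(\omega)$ for all $\omega\in\Gamma$. This forces $f=PV$, whose coefficients give the products by (14). By (12), the whole system has $O(\ell^{1+\delta})$ nonzeros.

We have $km\ge m\ge(D/\nu)^{\nu-1}\ge b^{\nu-1}\ge\ell$. For $n\ge c\ell^{1+\delta}$, there are thus at most $4n^2/\ell$ block pairs. So all $n^2$ products with $\ell$-bit factors take $O(n^2\ell^\delta)$ nonzeros.

For large $n$, take $\ell=\min\{\max\{L,2\},\lfloor(n/c)^{1/(1+\delta)}\rfloor\}$ and cut the digits into segments as in Proposition 1. Including (1) and (3), the number of nonzeros is
$$O(\lceil L/\ell\rceil n^2\ell^\delta+nL)=O(n^2L^\delta+n^{1+2\delta}L).$$
For bounded $n$, use the formulation of [4]. Replacing $\delta$ by $\delta/2$ gives the claim. ∎
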